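# Optimal Rate-Key-Utility Trade-off under Perfect Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent describes i.i.d. samples of $X$ to a utility provider interested in a latent variable $Y$. The message must be exactly independent of the samples of a latent secret $S$, and a secret key may be used to this end. For every known finite-alphabet source, with utility measured sample by sample, we characterize the trade-off between message rate, key rate and utility in single-letter form. The answer is the rate-utility-leakage region of Sreekumar and Gündüz with $I(S;U)$ replaced by a different quantity: the average divergence from the posterior of $X$ given $U$ to the nearest distribution that induces the prior of $S$. The same holds for per-letter distortion measures. This key rate depends on the channel from $X$ to $S$ only through its null space. It equals $I(S;U)$ for all $U$ if and only if $S$ and $X$ are independent given their common part. Without a key, the information bottleneck under perfect privacy is attained asymptotically by fixed-length codes with exactly zero leakage.**

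## I. Introduction

An agent observes a random variable (r.v.) $X$ and reports on it to a utility provider through a link of limited rate. Two latent r.v.'s are correlated with $X$: a useful one, $Y$, and a private one, $S$. Sreekumar and Gündüz [1] represented the report by a r.v. $U$ with $(S,Y)-X-U$, and introduced the region

$$\mathcal R:=\{(R,\kappa,\Omega):\ \exists\,U \text{ s.t. } I(X;U)\le R,\ I(Y;U)\ge\kappa,\ I(S;U)\le\Omega\}.\tag{1}$$

It contains the information bottleneck [2] and the privacy funnel [3]. Their main concern was *perfect privacy*, $\Omega=0$, and the largest utility $J(p_{SXY},R)$ available in that case.

Reading $I(X;U)$ as a number of bits relies on block codes, which only approximate a test channel. Perfect privacy tolerates no approximation. This raises two questions. Can $J(p_{SXY},R)$ be attained with $R$ bits per sample? If more utility is needed, how many of the bits must be hidden so that the rest are exactly independent of the secret? The second is Shannon's key-size question [4], for a secret that the sender cannot see.

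Let $(S^n,X^n,Y^n)$ be i.i.d. with a known distribution on finite alphabets. The agent sees only $X^n$ and may randomize. We consider two kinds of $(n,R,\Omega)$ codes.

- A *cipher* uses a uniform key $K$, independent of the source, with at most $2^{n\Omega}$ values. It maps $(X^n,K)$ to a message $M$ with at most $2^{nR}$ values, such that $I(S^n;M)=0$. The provider holds $O=(M,K)$, and an observer of $M$ alone learns nothing about $S^n$.
- A *split code* has no key. It maps $X^n$ to an open part $M_0$ with $I(S^n;M_0)=0$ and a sealed part $M_1$, where $|\mathcal M_0||\mathcal M_1|\le 2^{nR}$ and $|\mathcal M_1|\le2^{n\Omega}$. The provider holds $O=(M_0,M_1)$, so its leakage is confined to $n\Omega$ identified bits.

A one-time pad on $M_1$ turns a split code into a cipher. The *utility* of a code is $\frac1n\sum_i I(Y_i;O)$, the average reduction in logarithmic loss when inferring the individual $Y_i$. A triple $(R,\kappa,\Omega)$ is *achievable* if some $(n,R,\Omega)$ code has utility at least $\kappa$.

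Let $W:=p_{S|X}$, and define

$$\gamma(q):=\min_{\nu:\ W\nu=p_S}D(q\|\nu),\qquad \Gamma(U):=\sum_u p_U(u)\,\gamma(p_{X|U=u}),\tag{2}$$

where $q$ and $\nu$ are distributions on $\mathcal X$. Our main result, Theorem 6, is that for both kinds of codes the closure of the achievable set is

$$\mathcal R^*:=\{(R,\kappa,\Omega):\ \exists\,U \text{ s.t. } I(X;U)\le R,\ I(Y;U)\ge\kappa,\ \Gamma(U)\le\Omega\}.\tag{3}$$

Thus exact privacy costs nothing in message rate, but it raises the key rate from $I(S;U)$ to $\Gamma(U)$. The ratio of these two can be arbitrarily large.

Earlier work falls into two groups. The first imposes exact independence and gives single-sample results or bounds. Feasibility is studied in [5], [6], and the problem without a rate constraint is a linear program [6], [1]. With a rate constraint, bounds appear in [7] and an iterative solver in [8]. Lossless compression with a key and zero leakage is studied in [9], [10]. The second group gives coding theorems with secrecy measured by distortion or normalized equivocation [11]–[14]. If one asks only that $\frac1nI(S^n;M)\to0$, random binning leads to the key rate $I(S;U)$, and hence to (1); see [12], [14]. We do not use this fact. To our knowledge, the region under exact independence from a latent secret was not known.

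Several of our tools are borrowed. The function $\gamma$ is a reverse information projection [15], and its dual form is familiar from log-optimal testing [16]. Proposition 3 modifies the likelihood encoder [17]. Dominating a mixture at every sequence and then adding the remainder is a device from exact channel synthesis, where exactness is also known to carry a cost [18]. What is new here is a set of three constructions that preserve privacy exactly: stopping the likelihood ratio, thinning a mixture, and regrouping the samples. The codes are not claimed to be efficient.

### A. Notations

Logarithms are to base 2, $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_1$ norm. We write $p:=p_X$, and assume without loss of generality that $p$ and $p_S$ are strictly positive. A *measure* is a nonnegative vector, and inequalities between measures are pointwise. The $n$-fold product of $\mu$ is $\mu^n$. For $\mu$ on $\mathcal X^n$, we write $W\mu$ for $W^{\otimes n}\mu$, which has the same total mass.

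A distribution $\nu$ on $\mathcal X^n$ is *private* if $W\nu=p_S^n$. Products, marginals, mixtures and coordinate permutations of private distributions are private. A r.v. $T$ is *generated from* $X^n$ if $(S^n,Y^n)-X^n-T$. Such a $T$ is independent of $S^n$ if and only if every posterior $p_{X^n|T=t}$ is private. All auxiliary r.v.'s have finite alphabets.

## II. Perfect Privacy

Data processing and the choice $\nu=p$ give $D(Wq\|p_S)\le\gamma(q)\le D(q\|p)$. Hence

$$I(S;U)\le\Gamma(U)\le I(X;U).$$

Moreover, $\Gamma(U)=0$ if and only if $I(S;U)=0$. For given $p$, the function $\gamma$ depends on $W$ only through its null space.

Let $\mathcal E$ be the set of nonnegative functions $e=W^T\phi$ on $\mathcal X$ with $\sum_xp(x)e(x)=1$. The vector $\phi$ may have negative entries. Since $\mathcal E$ is bounded, there is a constant $c=c(p_{SX})$ such that each $e\in\mathcal E$ has a representation with $\max_s|\phi(s)|\le c$.

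**Proposition 1.** *We have $\gamma(q)=\max_{e\in\mathcal E}\sum_xq(x)\log e(x)$. The function $\gamma$ is convex and continuous.*

*Proof:* If $e\in\mathcal E$ and $\nu$ is private, then $e\nu$ is a distribution. Hence $D(q\|e\nu)\ge0$, which gives $D(q\|\nu)\ge\sum q\log e$.

Conversely, let $\nu^*$ attain (2). Put $h=q/\nu^*$ on the support of $q$, and $h=0$ elsewhere. Differentiating $D(q\|(1-t)\nu^*+t\nu)$ at $t=0$ shows that $\sum\nu h\le1$ for every private $\nu$, with equality at $\nu^*$. Linear programming duality gives $\phi$ with $W^T\phi\ge h$ and $\phi^Tp_S=1$. Then $e=W^T\phi$ lies in $\mathcal E$, and $\sum q\log e\ge\gamma(q)$.

Strictly positive functions are dense in $\mathcal E$ along the segments joining each $e$ to the constant 1, so $\gamma$ is a supremum of finite linear functions. It is therefore convex and lower semicontinuous. A finite function with these properties on a simplex is continuous. ■

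By convexity, $\Gamma(U)$ does not increase when $U$ is processed, and it is a convex function of $p_{U|X}$.

**Example 1.** Let $X$ be uniform on $\{-3,-1,1,3\}$, and let $S$ be binary with $W(1|x)=\frac12+\alpha x$, where $0<\alpha\le\frac16$. The private distributions are those with mean zero, and

$$\gamma(q)=\max_{|t|\le1/3}\sum_xq(x)\log(1+tx).$$

Hence $\Gamma(X)=\frac12\log\frac83\approx0.708$ for every $\alpha$, whereas $I(S;X)\to0$ as $\alpha\to0$. The single-sample linear program of [6] gives only $\min_{T\perp S}H(X|T)\approx0.874$, so coding over blocks will be essential. The one-bit report $U=\operatorname{sign}X$ also has $\Gamma(U)=\frac12\log\frac83$, and so needs as much key as $X$ itself.

The next result supplies the converse. It also covers leakage that is nonzero but exponentially small.

**Proposition 2.** *Let $(T,L)$ be generated from $X^n$, and put $\Delta=\|p_{S^nT}-p_{S^n}p_T\|$. Let $\Theta$ be uniform on $[n]$ and independent of everything else. With $(S,X,Y)=(S_\Theta,X_\Theta,Y_\Theta)$ and $U=(T,L,\Theta)$, we have $(S,Y)-X-U$ and*

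$$nI(X;U)\le I(X^n;T,L),\qquad nI(Y;U)=\sum_iI(Y_i;T,L),$$

$$n\Gamma(U)\le I(X^n;L|T)+\log(1+c^n\Delta).\tag{4}$$

*Proof:* Only (4) is not standard. Fix $(t,l)$, and let $e_i=W^T\phi_i$ attain $\gamma(p_{X_i|t,l})$ in Proposition 1. Put $\Delta_t=\|p_{S^n|t}-p_S^n\|$. Then

$$\sum_{x^n}p(x^n|t)\prod_ie_i(x_i)=\sum_{s^n}p(s^n|t)\prod_i\phi_i(s_i)\le1+c^n\Delta_t .$$

The variational formula for divergence gives

$$D(p_{X^n|t,l}\|p_{X^n|t})\ge\sum_i\gamma(p_{X_i|t,l})-\log(1+c^n\Delta_t).$$

Average over $(t,l)$ and apply Jensen's inequality. ■

The remaining three propositions are the components of the direct part. Each holds for every finite source, so each may be applied to blocks of samples. The first shows that a private r.v. can be compressed to its mutual information without any leakage.

**Proposition 3.** *Let $(T,L)$ be generated from $X$, with $I(S;T)=0$. For every $\epsilon>0$ and all large $n$, there is a split code with*

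$$\log|\mathcal M_0|\le n(I(X;T)+\epsilon),\qquad\log|\mathcal M_1|\le n(I(X;L|T)+\epsilon),$$

*and a decoder $(\hat T^n,\hat L^n)$ with $\|\frac1n\sum_ip_{X_i\hat T_i\hat L_i}-p_{XTL}\|\le\epsilon$. If $L$ is constant, $M_1$ is not needed.*

*Proof:* Put $\ell(t,x)=p(x|t)/p(x)$. Then

$$\sum_tp_T(t)\ell(t,x)=1\ \text{ for all }x,\qquad E[\ell(t,X)|S]=1\ \text{ for all }t.\tag{5}$$

Let $\Lambda_i=\prod_{j\le i}\ell(t_j,x_j)$ and $\theta=2^{n(I(X;T)+\epsilon/2)}$. Let $\tau$ be the first $i$ with $\Lambda_i>\theta$, or $n$ if there is none. The stopped product $\Lambda(t^n,x^n):=\Lambda_\tau$ is at most $\theta\max\ell$, and

$$\Lambda-1=\sum_{i=1}^n\mathbf 1\{\tau\ge i\}\,\Lambda_{i-1}\,(\ell(t_i,x_i)-1).$$

The factor in front of $\ell(t_i,x_i)-1$ depends only on the first $i-1$ coordinates. Both identities in (5) therefore survive the stopping:

$$\sum_{t^n}p_T^n(t^n)\Lambda(t^n,x^n)=1\ \text{ for all }x^n,\qquad E[\Lambda(t^n,X^n)|S^n]=1\ \text{ for all }t^n.\tag{6}$$

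Draw $N=\lfloor2^{n(I(X;T)+\epsilon)}\rfloor-1$ independent codewords $t^n(m)\sim p_T^n$. The ratio $N/\theta$ grows exponentially. By (6), the Chernoff bound and a union bound, with probability tending to one,

$$\frac1N\sum_m\Lambda(t^n(m),x^n)\le1+\frac1n\quad\text{for all }x^n.\tag{7}$$

For such a codebook, send $M_0=m\in[N]$ with probability $\Lambda(t^n(m),x^n)/((1+\frac1n)N)$, and send $M_0=0$ otherwise. By (6), $P(M_0=m|S^n)=1/((1+\frac1n)N)$ for all $m\in[N]$. Thus $M_0$ is exactly independent of $S^n$.

For an arbitrarily small fixed typicality parameter, consider

$$\sigma=\frac1N\sum_m\sum_{x^n}p^n(x^n)\,\Lambda(t^n(m),x^n)\,\mathbf 1\{(t^n(m),x^n)\text{ is jointly typical}\}.$$

By (6), $\sigma\le1$. On the set $\{\max_i\Lambda_i\le\theta\}$, we have $p_T^np^n\Lambda=p_{TX}^n$. Hence $E\sigma\to1$ by the strong law of large numbers, and there are codebooks satisfying (7) with $\sigma\to1$. For these, $M_0\ne0$ and $(t^n(M_0),X^n)$ is jointly typical, with probability tending to one.

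Finally, apply the covering lemma [19, Lemma 3.3]. It gives, for each $m$, a list of at most $2^{n(I(X;L|T)+\epsilon)}$ sequences $l^n$ such that, with probability tending to one, the list of $M_0$ has a member jointly typical with $(t^n(M_0),X^n)$. Let $M_1$ be its index. This step does not affect $M_0$. ■

The second component builds one private distribution that is essentially a mixture of few product distributions. Each ingredient $q_v$ is dominated by its own private distribution, so the ingredients are treated one at a time.

**Proposition 4.** *Let $p=\sum_{v=0}^dw_vq_v$ be a mixture with positive weights. Suppose that $w_0q_0\ge\beta p$, where $0<\beta<1$. Suppose also that, for some $\lambda\ge1$, each $v\ge1$ has a private $\nu_v$ with $q_v\le\lambda\nu_v$. Then, for every $\epsilon>0$ and all large $n$, there is a private distribution*

$$\sum_{v^n\in\mathcal D}a(v^n)\,q_{v_1}\otimes\cdots\otimes q_{v_n}+\rho\tag{8}$$

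*such that $a\ge0$, $\rho$ is a measure of mass at most $\epsilon$, every sequence in $\mathcal D$ has type within $\epsilon$ of $w$, and $|\mathcal D|\le(2\lambda/\beta)^n$.*

*Proof:* Write $\mu\preceq\mu'$ if $W\mu'=W(\mu+\rho)$ for some measure $\rho$. This relation is transitive, and it is preserved by sums and by tensor products with a measure. For $1\le v\le d+1$, put

$$r_v=w_0q_0+\sum_{j=v}^dw_jq_j,$$

so that $r_1=p$ and $r_v=w_vq_v+r_{v+1}$.

Fix $v\in[d]$ and $0\le m\le n$. Since $r_{v+1}\ge\beta p$, the vector $r'=r_{v+1}-\beta p+\beta\nu_v$ is a measure. It satisfies

$$Wr'=Wr_{v+1},\qquad w_vq_v\le\theta_vr',\qquad\text{where }\theta_v:=w_v\lambda/\beta .$$

For $A\subseteq[m]$, let $\mu_A=(w_vq_v)^A\otimes(r')^{A^c}$, where the superscripts indicate the positions of the factors. Then

$$\mu:=\sum_A\mu_A=(w_vq_v+r')^m,\qquad\mu_A\le\theta_v^{|A|}\mu .$$

Let $\zeta^{v,m}_A$ equal $1/\pi$ with probability $\pi=\min\{1,n^2\theta_v^{|A|}\}$, and $0$ otherwise, independently over all $(v,m,A)$. At each point $x^m$, the sum $\sum_A\zeta_A^{v,m}\mu_A$ has mean $\mu(x^m)$, and its non-deterministic terms are at most $\mu(x^m)/n^2$. Put $\eta=n^{-1/4}$. By Bernstein's inequality, the sum deviates from its mean by more than $\eta\mu(x^m)$ with probability at most $2\exp(-n^{3/2}/3)$. Hence, with probability tending to one,

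$$(1-\eta)\mu\le\sum_A\zeta_A^{v,m}\mu_A\le(1+\eta)\mu$$

holds for all $v$ and $m$ at once. Since $Wr'=Wr_{v+1}$, it follows that

$$\sum_A\zeta_A^{v,m}\,(w_vq_v)^A\otimes r_{v+1}^{A^c}\ \preceq\ (1+\eta)\,r_v^m,\tag{9}$$

and that the left side has mass at least $(1-\eta)\|r_v\|^m$.

Define $\Sigma_{d+1,m}=r_{d+1}^m$ and

$$\Sigma_{v,m}=\sum_{A\subseteq[m]}\zeta_A^{v,m}\,(w_vq_v)^A\otimes\Sigma_{v+1,m-|A|},$$

where the last factor occupies $A^c$. Downward induction using (9) shows that $\Sigma:=\Sigma_{1,n}$ satisfies $\Sigma\preceq(1+\eta)^dp^n$ and has mass at least $(1-\eta)^d$. So there is a measure $\rho_0$, of vanishing mass, such that $(1+\eta)^{-d}(\Sigma+\rho_0)$ is a private distribution.

Expanding the recursion gives

$$\Sigma=\sum_{v^n}\zeta(v^n)\,w^n(v^n)\,q_{v_1}\otimes\cdots\otimes q_{v_n},$$

where $\zeta(v^n)$ is a product of $d$ independent weights, one for each level $v$. Let $n_v$ be the number of occurrences of $v$ in $v^n$. Then $E\zeta(v^n)=1$, and

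$$P(\zeta(v^n)>0)\le n^{2d}\prod_{v\ge1}\theta_v^{n_v}\le n^{2d}\,w^n(v^n)\,w_0^{-n_0}\,(\lambda/\beta)^n.$$

Let $\mathcal D$ consist of the sequences with $\zeta(v^n)>0$ whose type is within $n^{-1/3}$ of $w$. Since $w_0\log(1/w_0)<1$, we obtain $E|\mathcal D|=o((2\lambda/\beta)^n)$. The terms of $\Sigma$ outside $\mathcal D$ have expected mass tending to zero. By Markov's inequality, some choice of the weights satisfies (9), has $|\mathcal D|\le(2\lambda/\beta)^n$, and gives those terms vanishing mass. Absorbing them and $\rho_0$ into $\rho$ yields (8). ■

The distribution (8) may be very far from $p^n$, while the agent has no control over its data. The third component lets the agent rearrange i.i.d. samples into blocks with nearly a prescribed private law, and announce the arrangement without leakage.

**Proposition 5.** *Let $Q$ be a strictly positive private distribution on $\mathcal X^m$ whose $m$ marginals average to $p$. Let $L$ be obtained from $\tilde X^m\sim Q$ through any channel. For every $\epsilon>0$ there is an $n_0$ with the following property. For every $B\ge1$ and $N=n_0+Bm$, one can generate from $X^N\sim p^N$ a permutation $T$ of $[N]$ and labels $L^B$ such that:*

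*(i) $T$ is independent of $S^N$;*

*(ii) for each $b\in[B]$, the $b$-th length-$m$ block of $X^N$, reordered by $T$, has a joint law with $L_b$ that is within $\epsilon$ of the law of $(\tilde X^m,L)$;*

*(iii) $H(X^N|T,L^B)\ge B\,(H(\tilde X^m|L)-\epsilon)$.*

*Proof:* Let $\mathrm{Sym}$ denote averaging over all coordinate permutations. We first construct, for large $n$, private distributions $Q_n(\cdot|z)$ on $\mathcal X^m$, indexed by $z\in\mathcal X^{n-m}$. They will depend on $z$ only through its type, and will satisfy

$$\mathrm{Sym}\big[Q_n(x^m|z)\,p^{n-m}(z)\big]=p^n,\qquad E_{Z\sim p^{n-m}}\|Q_n(\cdot|Z)-Q\|\to0.\tag{10}$$

Let $\Pi$ be the orthogonal projection in $L^2(p)$ onto the row space of $W$, which contains the constants. Let $\Pi_i$ be its action on coordinate $i$. For a function $f$ on $\mathcal X^m$, we have $W(fp^m)=0$ if and only if $\Pi_1\cdots\Pi_mf=0$. Applying this to $f=Q/p^m-1$ gives

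$$f=\sum_{i=1}^mf_i,\qquad f_i:=\Pi_1\cdots\Pi_{i-1}(\mathrm{Id}-\Pi_i)f,\qquad\Pi_if_i=0.$$

Exchange the first and $i$-th arguments of $f_i$, and let $h$ be the sum over $i$ of the resulting functions. Then $\Pi_1h=0$. Each $f_j$ has mean zero in its $j$-th coordinate. Therefore, under $p^m$,

$$E[h|X_1=x]=\sum_iE[f_i|X_i=x]=\sum_iE[f|X_i=x]=\sum_i\Big(\frac{Q_i(x)}{p(x)}-1\Big)=0,\tag{11}$$

where $Q_i$ is the $i$-th marginal of $Q$.

Let $g(r)=\max\{0,1-n^{1/4}\|r-p\|\}$, and let $G(z)$ be the value of $g$ at the type of $z$. Write $x^n=(x^m,z)$. Let $F(x^n)$ be the average of $G(z)h(x^m)$ over all permutations of the coordinates $2,\dots,n$.

We claim that $F=O(n^{-1/4})$ uniformly. Let $r$ be the type of $x^n$. In every term of the average, the factor $G$ equals $g(r)+O(n^{-3/4})$. The last $m-1$ arguments of $h$ are sampled without replacement, so their law is within $O(1/n)$ of $r^{m-1}$. If $g(r)>0$, then $r^{m-1}$ is within $O(n^{-1/4})$ of $p^{m-1}$. The claim follows from (11).

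Now put

$$Q_n(x^m|z)=p^m(x^m)\,\big[1+G(z)f(x^m)-F(x^m,z)\big].$$

This is positive for large $n$, since $Q$ is strictly positive and $0\le G\le1$. It is private, since $\Pi_1\cdots\Pi_mf=0$ and $\Pi_1F=0$. It depends on $z$ only through its type. The first part of (10) follows from

$$\mathrm{Sym}(Gf)=\mathrm{Sym}(Gh)=\mathrm{Sym}\,F.$$

The second follows from $E[1-G(Z)]=O(n^{-1/4})$ and the bound on $F$.

Next, let $P_{n_0}=p^{n_0}$, and define

$$P_n(x^m,z)=Q_n(x^m|z)\,P_{n-m}(z),\qquad n=n_0+m,\ n_0+2m,\ \dots,\ N.$$

Each $P_n$ is private by induction, because $WQ_n(\cdot|z)=p_S^m$ for every $z$. Also $\mathrm{Sym}\,P_n=p^n$ by induction: average over the permutations of $z$ first, and then use (10).

Draw a sequence $\xi\sim P_N$, with blocks $\xi_1,\dots,\xi_B$ followed by $n_0$ further symbols. Pass each $\xi_b$ independently through the given channel to obtain $L_b$. Let $T$ be an independent uniform permutation, and let $X^N$ be the sequence that $T$ reorders into $\xi$. Then $X^N\sim\mathrm{Sym}\,P_N=p^N$. The agent can therefore generate $(T,L^B)$ from its conditional law given $X^N$. Given $T$, the law of $X^N$ is a permutation of $P_N$, which proves (i).

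Let $Z_b$ be the part of $\xi$ that follows $\xi_b$. Its type has the same law as that of an i.i.d. sequence of length at least $n_0$. By (10), the conditional law of $(\xi_b,L_b)$ given $Z_b$ approaches the law of $(\tilde X^m,L)$ in mean as $n_0\to\infty$, uniformly in $b$ and $B$. This gives (ii). Finally,

$$H(X^N|T,L^B)=H(\xi,L^B)-H(L^B)\ge\sum_b\big[H(\xi_b,L_b|Z_b)-H(L_b)\big].$$

Continuity of entropy on a fixed finite alphabet gives (iii). ■

## III. Privacy-Utility Trade-off

**Theorem 6.** *Let $p_{SXY}$ be any distribution on finite alphabets.*

*(i) For every $p_{U|X}$ and every $\epsilon>0$, there are an $(n,\,I(X;U)+\epsilon,\,\Gamma(U)+\epsilon)$ split code and a decoder $\hat U^n$ with*

$$\Big\|\frac1n\sum_ip_{X_i\hat U_i}-p_{XU}\Big\|\le\epsilon .$$

*If $I(S;U)=0$, the sealed part is not needed.*

*(ii) For ciphers and for split codes, the closure of the set of achievable triples is the region $\mathcal R^*$ in (3). It suffices to take $|\mathcal U|\le|\mathcal X|+2$.*

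*(iii) Suppose instead that the provider must output $\hat U^n$ with $\frac1n\sum_iE\,d(X_i,\hat U_i)\le D$, where $d$ is a real-valued distortion measure and the reconstruction alphabet is finite. Then the closure of the achievable set is given by (3) with $I(Y;U)\ge\kappa$ replaced by $E\,d(X,U)\le D$.*

*Proof:* (i) If $I(S;U)=0$, apply Proposition 3 with $T=U$ and $L$ constant. In general, write $\Gamma=\Gamma(U)$.

Call a pair $(\tilde X^m,L)$, together with a map $L\mapsto\hat U^m$, a *$\delta$-good block* if the law of $\tilde X^m$ is private and

$$\log|\mathcal L|\le m(\Gamma+\delta),\qquad H(\tilde X^m|L)\ge m(H(X|U)-\delta),\qquad\Big\|\frac1m\sum_ip_{\tilde X_i\hat U_i}-p_{XU}\Big\|\le\delta.\tag{12}$$

*Step 1: arbitrarily long $\delta$-good blocks exist for every $\delta>0$.* Let $\nu_u$ attain $\gamma(p_{X|U=u})$. Fix a small $\beta>0$, and let $(X^k,U^k)$ be i.i.d. according to $p_{XU}$. By the law of large numbers, the event

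$$\mathcal G=\Big\{\sum_{i=1}^k\log\frac{p(X_i|U_i)}{\nu_{U_i}(X_i)}\le k(\Gamma+\beta)\Big\}$$

has probability tending to one as $k\to\infty$.

Set $V=U^k$ if $\mathcal G$ occurs, $P(\mathcal G|U^k)\ge\frac12$, and an independent event of probability $1-\beta$ occurs. Set $V=0$ otherwise. Let $w_v=P(V=v)$ and $q_v=p_{X^k|V=v}$. Then $w_0q_0\ge\beta p^k$, and $w_0\le2\beta$ for large $k$. For $v=u^k\ne0$,

$$q_v\le\lambda\,\nu_{u_1}\otimes\cdots\otimes\nu_{u_k},\qquad\lambda:=2^{k(\Gamma+\beta)+1}.$$

Also $H(X^k|V)\ge kH(X|U)-1$, because $V$ is a function of $U^k$ and one further bit.

Apply Proposition 4 to the source $(S^k,X^k)$, with its tolerance tending to zero as $n\to\infty$. Let $\tilde X^{nk}$ have the law (8). Let $L$ identify the term of (8) from which it was drawn, with one extra value for $\rho$. Decode each $v_j\ne0$ as the sequence $u^k$ that it names, and decode arbitrarily otherwise. With $m=nk$,

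$$\frac1m\log|\mathcal L|\le\Gamma+\beta+\frac{2+\log(1/\beta)}k+o(1),\qquad\frac1mH(\tilde X^m|L)\ge H(X|U)-\frac1k-o(1).$$

The distance in (12) is at most $4\beta+o(1)$. Choosing $\beta$, then $k$, then $n$ proves the claim.

*Step 2: correcting the marginal.* The average marginal $\bar q$ of a $\delta$-good block is private and lies within $\delta$ of $p$. For small $\delta$,

$$r=p-\frac{1-\sqrt\delta}{\sqrt\delta}\,(\bar q-p)$$

is a strictly positive private distribution. With probability $\sqrt\delta$, replace $\tilde X^m$ by a sample from $r^m$ and $L$ by a new symbol. The new law of $\tilde X^m$ is private and strictly positive, and its average marginal is exactly $p$. The new block is $\delta'$-good, where $\delta'\to0$ as $\delta\to0$ and $m\to\infty$.

*Step 3: regrouping.* Apply Proposition 5 to this block, with a small tolerance and $B$ large. We obtain $(T,L^B)$, generated from $X^N\sim p^N$, with $I(S^N;T)=0$ and

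$$I(X^N;L^B|T)\le B\log|\mathcal L|\le N(\Gamma+\delta'),$$

$$I(X^N;T,L^B)=NH(X)-H(X^N|T,L^B)\le N(I(X;U)+2\delta').$$

Decode each label, undo the permutation, and fill the remaining $n_0$ positions arbitrarily. This gives a function $\hat U^N$ of $(T,L^B)$ whose average joint law with $X^N$ is within $2\delta'$ of $p_{XU}$.

*Step 4: compression.* Apply Proposition 3 to the source $(S^N,X^N)$ and the pair $(T,L^B)$, and compose the two decoders. The open part is exactly independent of the secret. The sealed and total rates approach the two information quantities in Step 3, divided by $N$. Taking $\delta'$ small proves (i).

(ii) The codes in (i) have utility at least $I(Y_\Theta;\hat U_\Theta)$, with $\Theta$ uniform on $[n]$. This tends to $I(Y;U)$ as $\epsilon\to0$. A one-time pad on $M_1$ gives the corresponding ciphers.

For the converse, apply Proposition 2 with $\Delta=0$, taking $(T,L)=(M_0,M_1)$ or $(T,L)=(M,K)$. In both cases $I(X^n;L|T)\le n\Omega$ and $I(X^n;T,L)\le nR$. For a cipher, the latter holds because $I(X^n;M,K)=I(X^n;M|K)$. Thus every achievable triple lies in $\mathcal R^*$.

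Since $\gamma$ is continuous, the support lemma [19, App. C] gives a r.v. with at most $|\mathcal X|+2$ values that preserves $p$, $H(X|U)$, $H(Y|U)$ and $\Gamma(U)$. Hence $\mathcal R^*$ is closed.

(iii) Achievability follows from (i). For the converse, $\hat U_\Theta$ is obtained by processing $(T,L,\Theta)$, and processing increases neither $I(X;\cdot)$ nor $\Gamma$. ■

The theorem has several immediate consequences.

- The section $\Omega=0$ of $\mathcal R^*$ is described by the function $J(p_{SXY},R)$ of [1]. By the last sentence of (i), it is attained in the limit with no key and no shared randomness.
- In (iii), the least key rate for given $R$ and $D$ is the value of a convex program.
- By (4), the converse remains valid for long codes with $\Delta\le c^{-n}$. Allowing such a small nonzero leakage therefore does not enlarge the region.
- If the null space of $W$ is contained in that of $p_{Y|X}$, every private $\nu$ induces $p_Y$. Data processing then gives $\Gamma(U)\ge I(Y;U)$, so each bit of utility needs a bit of key.
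- If $W$ has linearly independent columns, then $\Gamma(U)=I(X;U)$. The key must then cover the whole compressed description, however weakly $S$ depends on $X$.

We next determine when exact privacy requires no extra key.

**Proposition 7.** *We have $\Gamma(U)=I(S;U)$ for every $p_{U|X}$ if and only if $S-C-X$ for some r.v. $C$ that is both a function of $S$ and a function of $X$. In particular, $\mathcal R^*=\mathcal R$ when the agent observes $S$.*

*Proof:* Every distribution on $\mathcal X$ is a posterior of some $U$. So equality holds for all $U$ if and only if $\gamma(q)=D(Wq\|p_S)$ for all $q$.

Suppose that $C$ exists. For strictly positive $q$, the distribution $\nu=p_C\,q_{X|C}$ is private, and $D(q\|\nu)=D(q_C\|p_C)\le D(Wq\|p_S)$. Continuity covers the remaining $q$.

Conversely, fix $x_0$. Let $q$ be the equal mixture of $p$ and the point mass at $x_0$, and let $\nu$ attain $\gamma(q)$. Equality in data processing forces

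$$\frac{q(x)}{\nu(x)}=\frac{(Wq)(s)}{p_S(s)}\qquad\text{whenever }W(s|x)>0.$$

Hence $W(s|x_0)/p_S(s)$ is constant on each connected component of the bipartite graph $\{(s,x):W(s|x)>0\}$. It follows that $W(\cdot|x_0)$ is $p_S$ conditioned on the component of $x_0$. Take $C$ to be the component, that is, the common part of Gács and Körner [20]. ■

Finally, consider the block utility $\frac1nI(Y^n;O)$. It is at least the sample-by-sample utility, so $\mathcal R^*$ is an inner bound for it. We do not characterize its optimum for a general latent $Y$, but the theorem does so when the agent observes $Y$.

**Proposition 8.** *If $Y$ is a function of $X$, the supremum of $\frac1nI(Y^n;M,K)$ over all $n$ and all $(n,R,\Omega)$ ciphers is*

$$\min\{R,\ H(Y),\ H(Y)-\Gamma(Y)+\Omega\}.$$

*Proof:* The first two upper bounds are clear. Proposition 2 with $(T,L)=(M,Y^n)$, together with the monotonicity of $\Gamma$, gives $H(Y^n|M)\ge n\Gamma(Y)$. The third bound then follows from $I(Y^n;M,K)\le I(Y^n;M)+n\Omega$.

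For achievability, apply Theorem 6(i) with $U=Y$. This gives arbitrarily long split codes with at most $n(H(Y)+\epsilon)$ bits, of which at most $n(\Gamma(Y)+\epsilon)$ are sealed, and with $I(Y^n;O)\ge n(H(Y)-\epsilon)$. Delete sealed bits until at most $n\Omega$ of them remain. Then delete further bits until at most $nR$ remain in total. Each deletion preserves privacy and loses at most one bit of utility. A one-time pad on the remaining sealed bits completes the proof. ■

## References

[1] S. Sreekumar and D. Gündüz, "Optimal privacy-utility trade-off under a rate constraint," in *IEEE Int. Symp. Inf. Theory*, 2019.

[2] N. Tishby, F. Pereira, and W. Bialek, "The information bottleneck method," arXiv:physics/0004057, 2000.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," in *IEEE Inf. Theory Workshop*, 2014.

[4] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

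[5] F. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *IEEE Int. Symp. Inf. Theory*, 2015.

[6] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500.

[7] A. Zamani, B. Rodríguez-Gálvez, and M. Skoglund, "On information theoretic fairness: Compressed representations with perfect demographic parity," arXiv:2408.13168, 2024.

[8] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[9] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[10] A. Zamani and M. Skoglund, "Variable-length coding with zero and non-zero privacy leakage," *Entropy*, vol. 27, no. 2, 2025.

[11] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, no. 3, 1997.

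[12] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[13] K. Kittichokechai and G. Caire, "Privacy-constrained remote source coding," arXiv:1605.01880, 2016.

[14] O. Günlü, R. F. Schaefer, H. Boche, and H. V. Poor, "Secure and private source coding with private key and decoder side information," arXiv:2205.05068, 2022.

[15] I. Csiszár and F. Matúš, "Information projections revisited," *IEEE Trans. Inf. Theory*, vol. 49, no. 6, 2003.

[16] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, no. 5, 2024.

[17] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[18] L. Yu and V. Y. F. Tan, "Exact channel synthesis," arXiv:1810.13246.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

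[20] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, no. 2, 1973.
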